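# Systematic Transmission From Every Starting Time for Erasure Channels With Stop Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sending the $k$ message bits ahead of random fountain parity checks shortens zero-error transmission over a binary erasure channel with stop feedback, but only for a receiver that hears the beginning. We ask how much of this gain survives when the receiver tunes in at a time unknown to the transmitter. We first give a code whose decoding time, from every starting time, is stochastically smaller than that of Yang and Wesel's systematic scheme from time zero. We then prove converse bounds for all zero-error codes with $2^k$ equiprobable messages, $k\ge2$, linear or not. Let $p$ be the erasure probability, and let the overhead be the expected number of unerased symbols needed beyond $k$, at the worst starting time. The minimum overhead is of order $\min\{p^2k^3,(pk)^{3/2},1\}$. For $p\le 8/(k+8)^3$, repeating a single-parity-check codeword is exactly optimal, and the numerator $8$ cannot be increased. If $pk\to0$ and $pk^3\to\infty$, the minimum overhead is asymptotic to $\sqrt{2/3}\,(pk)^{3/2}$, against $(pk)^2/2$ for a known starting time. For a fixed prime-power alphabet size $q\ge3$ the exponent does not change: as $k\to\infty$ and $pk\to0$, an unknown starting time raises the leading term from $(pk)^2/(2(q-1))$ to $(pk)^2/(2(q-2))$.

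## I. Introduction

A variable-length stop-feedback (VLSF) code [1] emits symbols that do not depend on past channel outputs, until the receiver signals that it can decode. For the binary erasure channel (BEC), Devassy *et al.* [2] analyzed random linear fountain coding (RLFC) of a $k$-bit message and found a backoff from capacity of $23.4\%$ at $k=3$. Yang and Wesel [3] preceded the fountain by systematic transmission (ST) of the message. The backoff of their ST-RLFC scheme vanishes with the erasure probability $p$.

This improvement gives up a founding property of fountain codes, which is that a receiver may join at any time on equal terms [5]. A receiver that misses the first $k$ symbols of ST-RLFC sees plain RLFC, and at $k=3$ its backoff is again $23.4\%$ however small $p$ is. We therefore ask: *can every starting time enjoy the systematic gain, and what does it cost the transmitter not to know when the receiver starts?*

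Foltz *et al.* [6] and Huang and Xu [7] studied coded broadcast schedules for clients that arrive at arbitrary times. The optimal schedules of [7] use MDS codes, which require large alphabets. Hollmann and Tolhuizen [8] constructed codes in which any $k$ consecutive positions form an information set, and rateless codes based on shift-register sequences appear in [9]. To our knowledge, the best bounds available for our problem over the BEC come from [2]. The ensembles there are time-invariant, but their overhead does not decrease with $p$. The converse there is the full-feedback limit, recently determined for all error probabilities by Yavas [4]. For $2^k$ messages and zero error, it says only that the overhead is nonnegative.

Our answer rests on a conflict between one erasure and two. To repair any single erasure at once, a bit must be the parity of the $k$ bits before it. If this holds at every time, the stream has period $k+1$, and two erasures cause a wait of order $k$. Omitting $m-1$ bits from each parity costs about $(m-1)p$ and cuts this wait to order $k/m$. We show that no code, linear or not, escapes this tradeoff.

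For equiprobable messages of $k\ge2$ symbols, we prove the following.

- A shift register with random taps improves on the ST-RLFC bound of [3] at every starting time, for all $k$ and $0<p<1$.
- Among all binary zero-error codes, we find the minimum overhead exactly for $p\le8/(k+8)^3$. For all $k$ and $p$, we find it both up to an additive $O(p^2k^2)$ and up to a constant factor.
- Over a fixed field of size $q\ge3$, as $k\to\infty$ and $pk\to0$, an unknown starting time changes the leading term of the overhead as if one letter had been removed from the alphabet.

Section II sets up the problem and recalls earlier bounds. Section III states the results, Section IV proves them, and Section V lists what is left open.

## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$, $x_i^j=(x_i,\dots,x_j)$ and $s_+=\max\{s,0\}$. Throughout, $k\ge2$, $0<p<1$, and
$$C=1-p,\qquad \lambda=pk,\qquad \beta=pk^3 .$$
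Implied constants depend only on the alphabet size $q$.

### B. VLSF Codes With Unknown Starting Time

The channel has an input alphabet $\mathcal X$ of size $q$ and erases symbols independently with probability $p$.

**Definition 1.** A *code* is a random sequence of maps $f_n:[q^k]\to\mathcal X$, $n\ge1$, known to both terminals. It sends $f_n(W)$ at time $n$, where the message $W$ is uniform. The maps, the message and the erasures are independent. A receiver with *starting time* $t\ge0$ knows $t$ and observes the outputs at times $t+1,t+2,\dots$. Its *decoding time* $\tau_t$ is the least $n$ for which only one message is compatible with its first $n$ observations.

Compatible messages are equally likely, so no zero-error decoder stops earlier. By Wald's identity, the *overhead*
$$\omega_t=C\,\mathbb E[\tau_t]-k$$
is the expected number of unerased symbols used, minus $k$. The relative backoff from capacity is $\omega_t/(k+\omega_t)$. The fundamental limits for unknown and known starting times are
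$$\Omega_q(k,p)=\inf_{\text{codes}}\ \sup_{t\ge0}\omega_t,\qquad \Omega^0_q(k,p)=\inf_{\text{codes}}\omega_0 .$$
We abbreviate $\tau=\tau_0$ and $\omega=\omega_0$.

### C. Previous Results for the BEC

RLFC sends independent, uniformly chosen, nonzero linear forms in the message bits, so it performs equally at all $t$.

**Theorem 1** ([2, Theorem 9 and Corollary 6]). *Every binary code has $\omega\ge0$. RLFC has*
$$\omega=\sum_{d=1}^{k-1}\frac{1-2^{d-k}}{2^d-1}<1.61 .$$

ST-RLFC sends the $k$ message bits and then runs RLFC. Its *deficiency* is $k$ minus the rank of the forms received so far.

**Theorem 2** ([3, Theorem 3 and its proof]). *For ST-RLFC with $t=0$, the deficiency at time $k$ is $D\sim\mathrm{Bin}(k,p)$. Afterwards it is a Markov chain that moves from $d$ to $d-1$ with probability*
$$s_d=C\,\frac{1-2^{-d}}{1-2^{-k}}\tag{1}$$
*and otherwise stays at $d$. The overhead is*
$$\omega^{\rm ST}=\sum_{d=1}^{k-1}\frac{1-2^{d-k}}{2^d-1}\,\mathbb P[D\ge d].$$

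We denote the decoding time in Theorem 2 by $\tau^{\rm ST}$. For $\lambda\le1$, the overhead $\omega^{\rm ST}$ is of order $\lambda$.

## III. Overhead of VLSF Codes With Unknown Starting Time

### A. Shift-Register Schemes

Let $(F_n)_{n\in\mathbb Z}$ be a stationary random sequence of functions $\mathcal X^k\to\mathcal X$, each bijective in its first argument. The associated *shift-register code* consists of the two-sided sequences $x$ that satisfy
$$x_n=F_n(x_{n-k}^{n-1})$$
for every $n$. We call this equation *check $n$*, and $\{n-k,\dots,n\}$ its *window*. The message is $x_1^k$. Any $k$ consecutive symbols may be chosen freely and determine the codeword. Thus the code is systematic from every starting time, up to relabeling the messages, and the law of $\tau_t$ does not depend on $t$.

A systematic code has $\tau\ge k$ and $\mathbb P[\tau>k]=1-C^k$. Hence
$$\frac{\omega}{C}=\sum_{r\ge1}\mathbb P[\tau>k+r]-b,\qquad b\triangleq\frac kC-k-(1-C^k)\ge0 .\tag{2}$$
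For $\lambda\le1$, expanding in $p$ gives $b=\binom{k+1}{2}p^2+O(\lambda^3)$.

### B. Achievability at Every Starting Time

The *shift-register fountain* is the binary code
$$x_n=x_{n-k}\oplus\bigoplus_{j=1}^{k-1}a_{n,j}\,x_{n-j},\tag{3}$$
where the $a_{n,j}$ are independent fair bits. It is linear, so the rank decoder of [2], [3] applies.

**Theorem 3.** *For all $k\ge2$, $0<p<1$ and $t\ge0$, the shift-register fountain satisfies*
$$\mathbb P[\tau_t>n]\le\mathbb P[\tau^{\rm ST}>n]\qquad\text{for every }n,$$
*with strict inequality at $n=k+1$. In particular, $\Omega_2(k,p)<\omega^{\rm ST}$. For $k=3$, its overhead is $p/4+2p/(2+p)$.*

*Proof:* See Section IV-A. ∎

The bounds of [3, Theorem 4] for finitely many decoding times are monotone in these tail probabilities. They therefore also hold at every starting time, with decoding times counted from $t$. Table I shows the size of the gain.

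**Table I.** Backoff from capacity at $k=3$.

| Scheme | $p=0.1$ | $p=0.5$ |
|---|---|---|
| ST-RLFC, $t\ge3$ | 23.4% | 23.4% |
| ST-RLFC, $t=0$ | 6.5% | 19.8% |
| Shift-register fountain, any $t$ | 3.9% | 14.9% |

### C. The Exact Limit for Small Erasure Probability

The *parity carousel* sends the $k$ message bits and their sum, and repeats these $k+1$ bits forever. It is (3) with every $a_{n,j}=1$. Decoding succeeds once $k$ of the $k+1$ bits have been received. Its decoding time $\tau^{\rm car}$ is therefore the second largest of the numbers $j+(k+1)G_j$, $j\in[k+1]$, where the $G_j$ are independent and $\mathbb P[G_j\ge a]=p^a$ for $a=0,1,\dots$.

**Theorem 4.** *If $k\ge2$ and $p\le8/(k+8)^3$, the parity carousel is optimal among all binary codes:*
$$\Omega_2(k,p)=C\,\mathbb E[\tau^{\rm car}]-k=\binom{k+1}{3}p^2\,\bigl(1+O(\lambda)\bigr).\tag{4}$$

*Proof:* See Section IV-C. ∎

### D. The Three-Halves Law

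For $\mu\ge1$, write $\mu=m+\theta$ with $m=\lfloor\mu\rfloor$, and define
$$\varphi_\mu(s)=(1-\theta)(1-ms)_++\theta\,(1-(m+1)s)_+,$$
$$J(\mu)=3\int_0^\infty\varphi_\mu(s)^2\,ds=\frac{1-\theta}{m}+\frac{\theta}{m+1}-\frac{\theta(1-\theta)}{m(m+1)^2},$$
$$\Gamma(\beta)=\min_{\mu\ge1}\Bigl\{\mu-1+\frac{\beta}{6}J(\mu)\Bigr\}.\tag{5}$$
Here $\mu-1$ represents the average number of bits omitted from a parity check.

Since $\varphi_\mu(s)\ge(1-\mu s)_+$, we have $J(\mu)\ge1/\mu$. This bound and the choice $\mu=\lceil\sqrt{\beta/6}\rceil$ give
$$\sqrt{2\beta/3}-1\le\Gamma(\beta)\le\sqrt{2\beta/3}.\tag{6}$$
Also, $J(1+\theta)=1-3\theta/4+\theta^2/4$ for $0\le\theta\le1$, and $1/\mu\ge1-\frac34(\mu-1)$ for $\mu\ge2$. Hence
$$\Gamma(\beta)=\beta/6\ \text{ for }\beta\le8,\qquad \Gamma(\beta)<\beta/6\ \text{ for }\beta>8 .\tag{7}$$

**Theorem 5.** *Uniformly in $k\ge2$ and $0<p<1$,*
$$\Omega_2(k,p)=p\,\Gamma(pk^3)+O(p^2k^2).$$

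*Proof:* See Section IV-D. ∎

The main term dominates when $k$ is large and $pk$ is small.

**Corollary 1.**

1. *If $pk\to0$ and $pk^3\to\infty$, then $\Omega_2(k,p)\sim\sqrt{2/3}\,(pk)^{3/2}$.*
2. *For fixed $\beta>8$ and all large $k$, the parity carousel is not optimal at $p=\beta/k^3$.*
3. *Uniformly in $k\ge2$ and $0<p<1$, $\ \Omega_2(k,p)=\Theta\bigl(\min\{p^2k^3,(pk)^{3/2},1\}\bigr)$.*

*Proof:* Part 1 follows from (6). For part 2, Section IV-C shows that the second equality in (4) holds for all $\lambda\le1$. So the carousel has overhead $p(\beta/6+o(1))$, whereas $\Omega_2=p(\Gamma(\beta)+o(1))$. Now apply (7).

For part 3, (6) and (7) give $p\Gamma(\beta)=\Theta(\lambda^2\min\{k,\lambda^{-1/2}\})$. The upper bound follows from Theorem 5 if $\lambda\le1$ and from Theorem 1 otherwise. Theorem 5 gives the lower bound for $k\ge k_1$ and $\lambda\le\lambda_1$, with suitable constants $k_1,\lambda_1$. For each $k<k_1$, Theorem 4 gives it for small $p$. Both ranges extend to all larger $p$ because $\Omega_2$ is nondecreasing in $p$ (Lemma 1 below). ∎

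The asymptotic value in part 1 is attained by a linear shift register with fixed taps, as the proof of Theorem 5 shows.

### E. Larger Alphabets

**Theorem 6.** *Fix a prime power $q$, and let $k\to\infty$ and $pk\to0$. Then*
$$\Omega_q^0(k,p)\sim\frac{(pk)^2}{2(q-1)}\quad(q\ge2),\qquad\qquad \Omega_q(k,p)\sim\frac{(pk)^2}{2(q-2)}\quad(q\ge3).$$

*Proof:* See Section IV-E. ∎

The second formula has a pole at $q=2$. Corollary 1 describes what happens there instead.

## IV. Proofs

### A. Proof of Theorem 3

We may take $t=0$. Let $I$ be an interval of at least $k$ positions. Let $V_I$ be the $k$-dimensional space of words on $I$ that satisfy the checks whose windows lie in $I$. Let $Z_I\subseteq V_I$ consist of the words that vanish at all unerased positions. Let $u_I^-$ and $u_I^+$ be the nonzero words of $V_I$ that vanish on the first and on the last $k-1$ positions, respectively.

Condition on the checks and erasures inside $I$. By (3), the symbol just after $I$ is a linear form on $V_I$, uniform among the forms equal to $1$ at $u_I^+$. The symbol just before $I$ is uniform among the forms equal to $1$ at $u_I^-$.

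For $n\ge k$, put $D_n=\dim Z_{[n]}$, so that $\tau>n$ if and only if $D_n>0$. Define
$$\Delta_n=\mathbb 1\{u^+_{[n]}\in Z_{[n]}\}-\frac{2^{D_n}-1}{2^k-1}.$$

*Step 1.* We show that if $\psi\ge0$ is nonincreasing on $[k]$, then
$$\mathbb E[\psi(D_n)\Delta_n]\ge0 .\tag{8}$$
The value $\psi(0)$ plays no role, because $\Delta_n=0$ when $D_n=0$. By time reversal, we may replace $u^+$ by $u^-$.

If $n=k$ and $D_k=d$, the indicator has conditional mean $d/k$. This is at least $(2^d-1)/(2^k-1)$ by convexity, which proves (8).

For $n>k$ and $j\in[k]$, put
$$\alpha_j=\mathbb E\bigl[\psi(D_n)\cdot\#\{x\in Z_{[n]}:\text{the first }1\text{ of }x\text{ is at position }j\}\bigr].$$
Inequality (8) says that $\sum_j\alpha_j\le(2^k-1)\alpha_k$. It suffices to prove $\alpha_j\le2\alpha_{j+1}$ for $j<k$.

By stationarity, we may evaluate $\alpha_{j+1}$ on the interval $\{0,\dots,n-1\}$. Condition on the checks and erasures inside $I=[n-1]$, and put $d=\dim Z_I$. The words counted by $\alpha_j$ are right extensions of words $x\in Z_I$ whose first $1$ is at $j$. Those counted by $\alpha_{j+1}$ are the left extensions of the same words that have $x_0=0$.

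Fix such an $x$. Since $x\notin\{0,u_I^-\}$, we have $\mathbb P[x_0=0]=1/2$. Let $R$ be the expected contribution of $x$ to $\alpha_j$, and $R'$ its expected contribution to $\alpha_{j+1}$ given $x_0=0$. We need $R\le R'$. Give the two new positions the same erasure status.

- If the new position is erased, then $R=R'=\psi(d)$.
- If it is unerased and $d=1$, then $R\le\psi(1)=R'$.
- If it is unerased and $d\ge2$, then $\mathbb P[x_n=0]\le1/2$, so $R\le\psi(d-1)/2$. Choose $x'\in Z_I\setminus\{0,x\}$. Given $x_0=0$, the bit $x'_0$ equals $1$ if $x'$ is in the span of $x$ and $u_I^-$, and is fair otherwise. The dimension thus drops with probability at least $1/2$, so $R'\ge\psi(d-1)/2$.

This proves (8).

*Step 2.* Let $v_\ell(d)$ be the probability that the chain (1), started at $d$, is nonzero after $\ell$ steps. For $d\ge1$, put $\psi_\ell(d)=2^{-d}(v_\ell(d)-v_\ell(d-1))$. We have
$$v_{\ell+1}(d)=v_\ell(d)-s_d\bigl(v_\ell(d)-v_\ell(d-1)\bigr),\qquad s_{d-1}=2(s_d-s_1).$$
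Consequently,
$$\psi_{\ell+1}(d)=(1-s_d)\psi_\ell(d)+(s_d-s_1)\psi_\ell(d-1),$$
where the last term is absent for $d=1$. The right side is $1-s_1$ times a convex combination of $\psi_\ell(d)$ and $\psi_\ell(d-1)$. Since $\psi_0(d)=\frac12\mathbb 1\{d=1\}$, induction shows that every $\psi_\ell$ is nonnegative and nonincreasing on $[k]$.

Given the past and $D_n=d$, the dimension drops at the next step with probability
$$C\bigl(1-2^{-d}+2^{-d}\,\mathbb 1\{u^+_{[n]}\in Z_{[n]}\}\bigr)=s_d+C\,2^{-d}\Delta_n .$$
By (8),
$$\mathbb E[v_\ell(D_{n+1})]=\mathbb E[v_{\ell+1}(D_n)]-C\,\mathbb E[\psi_\ell(D_n)\Delta_n]\le\mathbb E[v_{\ell+1}(D_n)].$$
Iterating, and using $D_k\sim\mathrm{Bin}(k,p)$, we obtain
$$\mathbb P[\tau>n]=\mathbb E[v_0(D_n)]\le\mathbb E[v_{n-k}(D_k)]=\mathbb P[\tau^{\rm ST}>n].$$
At $n=k+1$ the inequality is strict, because $1/k>1/(2^k-1)$. For $n<k$, both probabilities equal $1$.

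*Step 3.* Let $k=3$. Suppose that a binary space of dimension at most $3$ has $n_j$ subspaces of dimension $j$. Then $n_1-2n_2+8n_3$ is the indicator that the space is nonzero. Hence $\mathbb E[\tau]=\Sigma_1-2\Sigma_2+8/C$. Here $\Sigma_j$ sums, over all $j$-dimensional subcodes, the mean time until an unerased symbol is nonzero on the subcode.

In a uniform nonzero codeword, the first $1$ has mean position $11/7$, and the later gaps between ones have mean $7/4$. So $\Sigma_1=11+49p/(4C)$.

A two-dimensional subcode is the kernel of a nonzero form. This form is either the latest form sent, one of the two other nonzero forms spanned by the latest two, or one of the remaining four. By (3), the respective mean times satisfy
$$e_1=1+pe_2,\qquad e_2=1+pe_3,\qquad e_3=1+\tfrac14e_1+\tfrac p4e_2+\tfrac p2e_3 .$$
Thus $e_3=(5+2p)/(2C(2+p))$. Substituting into $\Sigma_2=e_1+2e_2+4e_3$ gives $C\,\mathbb E[\tau]=3+p/4+2p/(2+p)$. ∎

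### B. Lemmas for the Converse Bounds

The first two lemmas reduce an arbitrary code to a possibly nonlinear shift register. The third quantifies the conflict between one erasure and two.

**Lemma 1.** *$\Omega_q(k,p)$ is the infimum of $\omega$ over stationary sequences $(f_n)_{n\in\mathbb Z}$. It is nondecreasing in $p$.*

*Proof:* Given a code, average the laws of its first $T$ shifts and take a weak limit point as $T\to\infty$. One exists because each $f_n$ ranges over a finite set. The limit is stationary and extends to $\mathbb Z$. Each $\mathbb P[\tau>n]$ is a continuous linear function of the law. By Fatou's lemma, the limit has overhead at most $\sup_t\omega_t$.

Now let $p<p'$. Keep each map of a stationary code independently with probability $(1-p')/(1-p)$, and close the gaps. The new code is stationary. Its unerased symbols at erasure probability $p$ have the same law as those of the original code at $p'$, so the overheads agree. ∎

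For $\mathcal E\subseteq[k+r]$, let $\pi_r(\mathcal E)=p^{|\mathcal E|}C^{k+r-|\mathcal E|}$. For a systematic code, let $P_r(\mathcal E)$ be the probability that $\tau>k+r$, given that $\mathcal E$ is the erased subset of $[k+r]$.

**Lemma 2.** *For each stationary code, with overhead $\omega$, there is a shift-register code whose failure probabilities $P_r$ have the following property. If $\mathcal P_r$ is a family of nonempty subsets of $[k+r]$ for each $r\ge1$, and*
$$3(k+1)p+8q\sum_{r\ge1}r\,\pi_r(\mathcal P_r)\le1,\tag{9}$$
*then*
$$\frac\omega C\ge\sum_{r\ge1}\sum_{\mathcal E\in\mathcal P_r}\pi_r(\mathcal E)P_r(\mathcal E)-b .\tag{10}$$

*Proof:* Call a word on $k$ consecutive positions *missing* if no message produces it. Let $\epsilon$ be the expected fraction of missing words, which is the same for any $k$ consecutive positions. There are as many messages as words, so the words produced more than once are no more numerous than the missing ones.

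*Construction.* Call $u\in\mathcal X^{k-1}$ *regular at $n$* if every word $(a,u)$ on positions $n-k,\dots,n-1$, and every word $(u,a')$ on positions $n-k+1,\dots,n$, is produced by exactly one message. In that case exactly $q$ messages have middle part $u$, and they define a bijection $a\mapsto a'$. Take this as $F_n(\cdot,u)$. For irregular $u$, take the identity. The expected fraction of irregular $u$ is at most $4q\epsilon$.

Suppose that a codeword $x$ of this shift register has regular middle parts at checks $k+1,\dots,k+r$. By induction on the checks, some message of the original code produces $x_1^{k+r}$. The middle parts of a uniform codeword are uniform, so the expected fraction of exceptional codewords is at most $4q\epsilon r$.

For a fixed erased set, deleting one word from a list lowers the number of ambiguous words by at most two. Adding words does not lower it. The original code therefore fails on $\mathcal E\subseteq[k+r]$ with probability at least
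$$P_r(\mathcal E)-8q\epsilon r.\tag{11}$$

*The cost of missing words.* We bound three further parts of $\mathbb E[\tau]=\sum_{n\ge0}\mathbb P[\tau>n]$ for the original code.

(a) *Times $n<k$.* A message identified by its first $k-j$ symbols leaves $q^j-1\ge(q-1)j$ words missing. These sets of words are disjoint for different messages. Erasures only delay decoding, so these terms total at least $k-\epsilon/(q-1)$.

(b) *Time $k$, with some position $i$ erased.* Each decoded message leaves missing the $q-1$ words obtained by changing position $i$. These sets are again disjoint. The contribution is at least $(1-C^k)(1-\epsilon/(q-1))$.

(c) *Times $k$ and $k+1$, with no erasure.* If $s\ge2$ messages share their first $k$ symbols, all are ambiguous at time $k$, and at least $(s-q)_+$ are ambiguous at time $k+1$. We have $s+(s-q)_+\ge\frac q{q-1}(s-1)$, and the numbers $s-1$ add up to the number of missing words. The contribution is at least $C^{k+1}q\epsilon/(q-1)$.

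Together, (a)–(c) give at least $k+(1-C^k)+\epsilon\,(1-3(k+1)p)$. Add the bounds (11), weighted by $\pi_r(\mathcal E)$, for $\mathcal E\in\mathcal P_r$. By (9), the total coefficient of $\epsilon$ is nonnegative, and (10) follows. ∎

Now let $x$ be a uniform codeword of a shift-register code. A position $i$ in the window of check $n$ is *active* in that check if every change of $x_i$ alone violates the check. Otherwise it is *inactive*.

Let $z$ be the expected number of inactive positions in one window. By stationarity, $z$ is also the expected number of checks in which a given position is inactive. Let $N_r\le k+1$ be the expected number of positions that are active in all of the checks $k+1,\dots,k+r$. Finally, let $B_r=\sum_{i<j}P_r(\{i,j\})$.

**Lemma 3.** *Every shift-register code satisfies*
$$\sum_iP_1(\{i\})=z,\qquad N_r\ge k\,\varphi_{1+z}(r/k),\qquad 2B_r\ge\frac{N_r^2}{(q-1)^{r-1}}-N_r .$$

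*Proof:* The first statement restates the definition of $z$.

For the second, let position $0$ be inactive in $\kappa-1$ of its $k+1$ checks, so that $\mathbb E[\kappa]=1+z$. By stationarity, $N_r$ is the expected number of intervals of $r$ consecutive checks in which position $0$ is always active. Each inactive check spoils at most $r$ of the $(k+2-r)_+$ candidate intervals. So the number is at least $(k-\kappa r)_+=k\varphi_\kappa(r/k)$. The function $\mu\mapsto\varphi_\mu(s)$ linearly interpolates a convex sequence, and Jensen's inequality applies.

The third is a double count in the style of Johnson [10]. Fix the functions $F_n$ and consider words of length $k+r$. Call a word *bad* if it violates all $r$ checks. There are $q^k(q-1)^r$ bad words. Let $q^kN$ be the number of pairs $(x,i)$ in which $x$ is a codeword and $i$ is active in all $r$ checks. Join each such pair to the $q-1$ bad words obtained by changing $x_i$, and let $d(y)$ be the degree of the bad word $y$.

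Distinct neighbors $(x,i)$ and $(x',j)$ of $y$ have $i\ne j$, because changing an active position never gives a codeword. Then $x$ and $x'$ differ exactly on $\{i,j\}$, so $x$ is ambiguous when $\{i,j\}$ is erased. A triple $(x,i,j)$ arises from at most $q-1$ words $y$. By the Cauchy–Schwarz inequality, the number of ambiguous triples is at least
$$\frac1{q-1}\sum_yd(y)\bigl(d(y)-1\bigr)\ge q^k\Bigl(\frac{N^2}{(q-1)^{r-1}}-N\Bigr).$$
The expected number of ambiguous triples is $2q^kB_r$. Averaging over the $F_n$ and using $\mathbb E[N^2]\ge N_r^2$ completes the proof. ∎

### C. Proof of Theorem 4

Put $K=k+1$, and split $[k+r]$ into its $K$ residue classes modulo $K$. The carousel fails exactly on the family $\mathcal F_r$ of erased sets that contain two whole classes. For $r\le K$, there are $K+1-r$ classes of size one and $r-1$ of size two. For $(a-1)K<r\le aK$, every class has size at least $a$.

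For $\lambda\le1$, it follows that
$$\binom{k+2}3p^2C^{2k}\le\sum_{r\ge1}\pi_r(\mathcal F_r)\le\binom{k+2}3p^2+O(k^3p^3).$$
With (2), this proves the second equality in (4).

Now assume $p\le8/(K+7)^3$. Then $Kp\le1/40$, $K^2p\le0.17$ and $p\le0.008$. Let $\sigma_r=\sum_Ap^{|A|}$, summed over the classes $A$, so that $\pi_r(\mathcal F_r)\le\sigma_r^2/2$. Take any stationary code, and apply Lemma 2 with $\mathcal P_r=\mathcal F_r$, adding all singletons to $\mathcal P_1$. Condition (9) holds because
$$19Kp+8\sum_rr\sigma_r^2\le\frac{19}{40}+8K^4\sum_{a\ge1}ap^{2a}<1 .$$

In the resulting shift register, each window contains one element of each class $A$. Let $\delta_r(A)$ be the probability that, in at least one of the checks $k+1,\dots,k+r$, this element is inactive. Then
$$\sum_A\delta_r(A)\le rz,\qquad\text{and}\qquad\delta_r(A)\le z\ \text{ if }|A|=1.\tag{12}$$

Outside this event, flipping the bits of $A$ turns a codeword into a bad word. The flip is injective, and there are $2^k$ codewords and $2^k$ bad words. Hence, for distinct classes $A$ and $A'$, an expected fraction at least $1-\delta_r(A)-\delta_r(A')$ of the bad words is reached through both. Such a bad word yields two codewords that differ exactly on $A\cup A'$. Therefore
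$$1-P_r(\mathcal E)\le\delta_r(A)+\delta_r(A')\qquad\text{whenever }\mathcal E\supseteq A\cup A' .$$
Let $\omega^{\rm car}$ be the overhead of the carousel. Subtracting (2) for the carousel from (10), and summing the last bound over pairs of classes, gives
$$\frac{\omega-\omega^{\rm car}}C\ge pC^kz-\sum_{r\ge1}\sigma_r\sum_Ap^{|A|}\delta_r(A).\tag{13}$$

For $r\le K$, (12) bounds the $r$th term of the sum by
$$zp^2(1+Kp)^2\,(K+1-r)\min\{r,K+1-r\}.$$
Pairing $r$ with $K+1-r$ shows that $\sum_{r=1}^K(K+1-r)\min\{r,K+1-r\}\le(K+1)^3/8$. The terms with $r>K$ total at most $zK^3\sum_{a\ge2}ap^{2a}\le3zK^3p^4$. Since $24p\le K$, the whole sum in (13) is at most $zp^2(K+1)^3(1+Kp)^3/8$.

Finally, $C^k\ge1-Kp\ge(1+Kp)^{-3}$ and $(K+1)(1+Kp)^2\le K+2$. So the right side of (13) is at least
$$pC^kz\,\bigl(1-p(K+2)^3/8\bigr)\ge0 .$$
Lemma 1 completes the proof. ∎

### D. Proof of Theorem 5

By Theorem 1 and (6), $0\le\Omega_2<1.61$ and $0\le p\Gamma(\beta)\le\lambda^{3/2}$. We may therefore assume that $\lambda$ is below any fixed positive constant.

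*1) Converse.* Take a stationary code, and let $L=\min\{k,\lceil12\lambda^{-1/2}\rceil\}$. Let $\mathcal P_r$ consist of all two-element sets for $r\le L$ and be empty for $r>L$. Add all singletons to $\mathcal P_1$. The left side of (9) is $O(\lambda+L^2\lambda^2)=O(\lambda)$, so Lemmas 2 and 3 give
$$\frac\omega C+b\ge C^{2k}\Bigl(pz+p^2\sum_{r=1}^LB_r\Bigr).\tag{14}$$
Put $\mu=1+z$ and $m=\lfloor\mu\rfloor$. Since $\varphi_\mu$ is nonincreasing and $L\le k$, Lemma 3 also gives
$$pz+p^2\sum_{r=1}^LB_r\ge p\Bigl(\mu-1+\frac\beta2\int_0^{L/k}\varphi_\mu(s)^2\,ds\Bigr)-O(\lambda^2).$$

If $L/k\ge1/m$, the integral equals $J(\mu)/3$, and the main term is at least $p\Gamma(\beta)$.

Otherwise $L<k$, so $L\ge12\lambda^{-1/2}$. Moreover $\mu<2m<2k/L$, so $\varphi_\mu(s)\ge(1-2ks/L)_+$ and the integral is at least $L/(6k)$. The main term is then at least $\lambda^2L/12\ge\lambda^{3/2}\ge p\Gamma(\beta)$.

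In both cases, $b=O(\lambda^2)$ and $C^{2k+1}=1-O(\lambda)$ yield $\omega\ge p\Gamma(\beta)-O(\lambda^2)$. By Lemma 1, the same bound holds for $\Omega_2$.

*2) Achievability.* Let $\mu=m+\theta$ attain the minimum in (5), with $\mu=1$ if $\beta\le8$, and put $T=k/m$. By (6), $\beta/(6\mu)\le\sqrt{2\beta/3}$, so $T\le10\lambda^{-1/2}$. If $\beta>8$, then also $m+1\le2+\sqrt\beta\le2k\sqrt\lambda\le k/3$.

Give each position $i$ an independent *type* $\nu_i$, equal to $m+1$ with probability $\theta$ and to $m$ otherwise. For each type $\nu$ in use, draw one tap pattern $h^\nu_0,\dots,h^\nu_k$. Its entries are $1$, except that for $j\in[\nu-1]$,
$$\bigl(h^\nu_{o_j},h^\nu_{o_j+1}\bigr)=\bigl(\xi^\nu_j,\,1-\xi^\nu_j\bigr),\qquad o_j=\lfloor jk/\nu\rfloor,$$
where the $\xi_j^\nu$ are independent fair bits. The pattern begins and ends with $1$. It has $\nu-1$ isolated zeros, and $\nu$ runs of ones, each of length at most $k/\nu+1$. Set $h^\nu_a=0$ outside $0\le a\le k$. Check $n$ is
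$$\bigoplus_ih^{\nu_i}_{n-i}\,x_i=0 .$$

Let $r\le k+1$, and consider the $r\times(k+r)$ matrix of checks $k+1,\dots,k+r$. We have $\tau>k+r$ exactly when the erased set contains a *circuit*, that is, a minimal nonempty set of columns with sum zero.

We first show that every fixed set $S$ of $w$ columns satisfies
$$\mathbb P[S\text{ has sum zero}]\le8\cdot2^{-r/(wT)}.\tag{15}$$
A nonzero codeword has no $k$ consecutive zeros, so we may assume that all $r$ windows meet $S$. Some $i\in S$ is then the smallest element of $S$ in at least $r/w$ consecutive windows. Condition on the types and on the pattern not used by $i$. At least $r/(wT)-3$ of these windows belong to checks $n=i+o_j$ with $j\in[\nu_i-1]$. In such a check, column $i$ contributes $\xi_j^{\nu_i}$. The other columns of $S$ contribute taps of smaller index, which depend only on earlier bits $\xi^{\nu_i}_{j'}$. Revealing the bits in order proves (15).

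We now count circuits by size.

*Size one.* For $r=1$, the expected number of zero columns is $\mu-1$. For $r\ge2$ there are none, since each column contains an end tap or two adjacent taps of its pattern.

*Size two.* The two columns are equal and nonzero. Suppose first that both are all ones. Given the patterns, the columns are independent. By the bound on run lengths, the expected number of all-one columns is at most $k\varphi_\mu((r-2)/k)$. The expected number of such pairs is at most half the square of this.

Otherwise, both columns change value between the same two adjacent rows. Over both types and all values of the $\xi$'s, at most $6m$ indices $a$ can have $h_a^\nu\ne h_{a+1}^\nu$. So the pair belongs to a fixed list of at most $18m^2r$ pairs, and (15) applies to each.

*Size $w\ge3$.* There are at most $(3k)^w/w!$ sets, and (15) applies to each.

The union bound now gives
$$\begin{aligned}\mathbb P[\tau>k+r]\le{}&(\mu-1)p\,\mathbb 1\{r=1\}+\frac{\lambda^2}2\varphi_\mu\Bigl(\frac{r-2}k\Bigr)^2\\&+144\,m^2p^2r\,2^{-r/(2T)}+8\sum_{w\ge3}\frac{(3\lambda)^w}{w!}2^{-r/(wT)}.\end{aligned}\tag{16}$$
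Summed over $r\le k+1$, the first two terms give at most $p\,(\mu-1+\beta J(\mu)/6)+O(\lambda^2)$. The third gives $O(m^2p^2T^2)=O(\lambda^2)$. The fourth gives $O(\lambda^3T)=O(\lambda^2)$.

For later times, any block of $k$ consecutive unerased symbols suffices to decode. Hence
$$\sum_{r\ge k+1}\mathbb P[\tau>k+r]\le kC^{-k}\,\mathbb P[\tau>2k+1].$$
This is $O(\lambda^2)$ by (16) with $r=k+1$, because $k\varphi_\mu(1-1/k)\le1$, $m^22^{-m/2}=O(1)$, and $k2^{-k/(wT)}\le wT$. By (2), $\omega\le p\Gamma(\beta)+O(\lambda^2)$. ∎

For $\beta>8$ and small $\lambda$, the same estimates hold with the integer $\mu=\lceil\sqrt{\beta/6}\rceil$. There is then a single tap pattern. Fixing its best realization gives a deterministic linear shift register with overhead at most $\sqrt{2/3}\,\lambda^{3/2}+O(\lambda^2)$.

### E. Proof of Theorem 6

In this limit, $b\sim\lambda^2/2$.

*1) Unknown starting time, $q\ge3$.* For achievability, use the checks $\sum_{j=0}^kh_{n,j}x_{n-j}=0$ over $\mathbb F_q$, with independent uniform nonzero coefficients. A word of weight one is never a codeword. Nor is a nonzero word that vanishes on a whole window. Any other nonzero word satisfies each check with probability at most $1/(q-1)$, independently over the checks. Counting words up to scalar multiples,
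$$\mathbb P[\tau>k+r]\le(q-1)^{-r}\sum_{w\ge2}\binom{k+r}w(q-1)^{w-1}p^w\le\frac{(k+r)^2p^2e^{qp(k+r)}}{2(q-1)^{r-1}} .$$
By dominated convergence, the sum over $r\ge1$ is at most $(1+o(1))\frac{\lambda^2}2\cdot\frac{q-1}{q-2}$. Subtracting $b$ in (2) gives the upper bound.

For the converse, it suffices to consider stationary codes with $\omega\le\lambda^2$. Fix $L$. The families used for (14) eventually satisfy (9), so (14) holds for this alphabet too. It implies $pz=O(\lambda^2)$, and hence $z=o(k)$. For $r\le L$, Lemma 3 gives $N_r\ge k-(1+z)r=(1-o(1))k$. Therefore
$$p^2B_r\ge(1-o(1))\,\frac{\lambda^2}2\,(q-1)^{1-r}.$$
Insert this in (14), subtract $b$, and let $L\to\infty$.

*2) Known starting time, $q\ge2$.* For achievability, send the message symbols, then their sum, and then independent uniform linear forms. Up to scalars, the first $k+1$ positions carry at most $(q-1)^{w-2}$ codewords on any support of size $w\ge2$, and none of weight one. Each later channel use fails to separate two given messages with probability $p+C/q$. Thus
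$$\mathbb P[\tau>k+r]\le\binom{k+1}2p^2e^{qp(k+1)}\,(p+C/q)^{r-1}.$$
The sum over $r\ge1$ is at most $(1+o(1))\frac{\lambda^2}2\cdot\frac q{q-1}$, and (2) gives the upper bound.

For the converse, take any code with $\omega\le\lambda^2$. Make it systematic by keeping one codeword for each word produced on $[k]$, and extending each missing word arbitrarily. As in Lemma 2, the original code fails with probability at least $P_r(\mathcal E)-2\epsilon$, where $\epsilon$ refers to the positions $[k]$. Parts (a)–(c) of that proof do not use stationarity. So (14) holds for each fixed $L$, with $z$ defined by the single check that expresses $x_{k+1}$ in terms of $x_1^k$. Again $z=o(k)$.

Repeat the double count of Lemma 3, using the positions active in this one check and calling a word bad if it violates this check. There are now $q^k(q-1)q^{r-1}$ bad words of length $k+r$. The count gives
$$2B_r\ge q^{1-r}(k+1-z)^2-(k+1).$$
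Insert this in (14), subtract $b$, and let $L\to\infty$. ∎

## V. Conclusion

The gain of ST-RLFC need not be reserved for a receiver that hears the start, since a random shift register exceeds it at every starting time. Compared with the best code for a known starting time, however, there is a cost. When $k$ is large and $pk$ is small, this cost is a factor of about $(q-1)/(q-2)$ in overhead over a fixed field of size $q\ge3$. For binary codes the factor is unbounded, and the parity carousel gives way near $p=8/k^3$ to parity checks that deliberately omit a few bits.

When $pk$ is bounded away from zero, we have determined $\Omega_2(k,p)$ only up to a constant factor. Its limit as $k\to\infty$ with $pk$ fixed remains to be found. Our converse bounds also assume zero error and exactly $q^k$ messages, and it would be interesting to remove either assumption.
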